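\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\hess}{\operatorname{Hess}}
\newcommand{\vol}{\operatorname{vol}_g}
\newcommand{\ric}{\operatorname{Ric}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}
\title{On the worst-case regret of Bayes mixtures for statistical manifolds: the role of mean curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bayes mixtures are often used in place of the normalized maximum likelihood code, whose regret is minmax. We determine what this costs in the worst case. For smooth, strictly positive i.i.d.\ models with compact sample and parameter spaces, and estimates away from the boundary, we find the constant term in the regret of the best mixture. It is the minmax constant if and only if the trace of Efron's curvature vanishes. This happens for some non-exponential families, but never on a closed manifold. The Fisher metric cannot quantify the loss: every closed Riemannian manifold of dimension at least two is the Fisher manifold of positive models with arbitrarily small loss. In dimension at least three, if probabilities may vanish, it is also the Fisher manifold of a smooth model on a countable alphabet for which Jeffreys' mixture is asymptotically minmax. For this model, the coefficient of $1/N$ in the regret of the best mixture is one quarter of the average scalar curvature.
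\end{abstract}

\section{Introduction}
\IEEEPARstart{U}{niversal} codes measure the complexity of a model by their regret, the excess of their length over that of the best distribution in hindsight. The normalized maximum likelihood code minimizes the worst-case regret~\cite{sht}. For $N$ observations from a regular model with an $n$-dimensional parameter space $M$ and Fisher metric $g$, its regret is given by Rissanen's formula~\cite{ris},
\begin{equation}\label{eq:ris}
\cR_N=\frac n2\log\frac{N}{2\pi}+\log\vol(M)+o(1).
\end{equation}

Mera, Mateus and Carvalho~\cite{mmc} proposed to refine Eq.~\eqref{eq:ris} when $M$ is a closed manifold. They expand the length of Jeffreys' mixture and identify it with the normalized maximum likelihood length. Two corrections appear: a term comparing the observed information with $g$, which is treated as $o(1)$, and the scalar curvature term $-R(\hat\theta)/6N$. The first one does tend to zero for data drawn from the model, but worst-case regret involves all data. In this paper we ask how close to $\cR_N$ a mixture over $M$ can come, allowing any prior and letting it depend on $N$. We do not consider expected regret, which is also discussed in~\cite{mmc}.

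Jeffreys' prior is asymptotically least favorable for expected regret~\cite{cb}. Suitably modified near the boundary, it attains Eq.~\eqref{eq:ris} for multinomial models~\cite{xb} and on compact interior subsets of exponential families~\cite{tb}. Higher-order terms have been studied for the normalized maximum likelihood code~\cite{dow} and for predictive risk~\cite{asl}. The closest work to ours is that of Takeuchi and Barron~\cite{tb}. They identify the determinant of the observed information as the obstacle in non-exponential families, and overcome it by mixing over a larger family. Their introduction also states that no mixture over a non-exponential family itself is asymptotically minmax. We shall see that this statement has exceptions when $n\geq2$.

Our first result concerns smooth, strictly positive models with compact sample and parameter spaces. For closed $M$, the least worst-case regret of a mixture is
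\begin{equation}\label{eq:main}
\cB_N=\frac n2\log\frac{N}{2\pi}+\log\int_M\Lambda\,dV_g+o(1),
\qquad
\Lambda(\theta)=\max_{Q}\sqrt{\frac{\det I(Q,\theta)}{\det g_\theta}},
\end{equation}
where $I$ is the observed information and $Q$ ranges over the data distributions having $\theta$ as a maximum likelihood estimate. There is a similar formula when $M$ has a boundary and the estimate stays away from it. We show that $\Lambda(\theta)=1$ exactly when the \emph{mean} exponential curvature vanishes at $\theta$. Thus mixtures are minmax on the statistical analogues of minimal submanifolds. Like their Euclidean counterparts, these are never closed. For a positive model on a closed manifold, every sequence of priors therefore loses a positive constant, which dominates any correction of order $1/N$.

It is natural to look for a lower bound on this constant in terms of the curvature, volume or topology of $(M,g)$. We prove that none exists when $n\geq2$: for every $g$, the loss can be made arbitrarily small while the Fisher metric stays exactly $g$.

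The definition of a smooth model in~\cite{mmc} allows probabilities to vanish, and this changes the answer. On every closed Riemannian manifold with $n\geq3$ we construct a smooth identifiable model on a countable alphabet, with Fisher metric $g$, for which Jeffreys' mixture is asymptotically minmax and
\begin{equation}\label{eq:quarter}
\cB_N=\frac n2\log\frac{N}{2\pi}+\log\vol(M)+\frac{\bar R}{4N}+O\left(\frac1{N^2}\right),
\end{equation}
where $\bar R$ is the average scalar curvature. So a formula in the three invariants singled out in~\cite{mmc}, namely dimension, volume and scalar curvature, is realized by the best mixture for every such metric, with coefficient $+1/4$. Our models satisfy $\Delta\log p(x|\cdot)=-n$ wherever $p>0$, and the right side of Eq.~\eqref{eq:quarter} is an upper bound for all models with this property. On a closed surface, the property forces the area to be a multiple of $2\pi$.

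Section~\ref{sec:geom} sets the notation and proves Eq.~\eqref{eq:main}. Section~\ref{sec:minmax} gives the mean curvature criterion and its consequences. Section~\ref{sec:harm} treats models with zeros and proves Eq.~\eqref{eq:quarter}, and Section~\ref{sec:conc} lists some remaining questions. The two constructions with prescribed Fisher metric are in the appendices.

\section{The Riemannian geometry underlying the best prior}\label{sec:geom}

Let $M$ be a compact connected smooth manifold of dimension $n\geq1$, possibly with boundary. A \emph{model} is an identifiable family of densities $p(x|\theta)$ on a measure space $(\cX,\mu)$, smooth in $\theta\in M$ for each $x$, whose Fisher information
\[
g=E_\theta[d\ell_X\otimes d\ell_X],\qquad \ell_x(\theta)=\log p(x|\theta),
\]
is a smooth Riemannian metric. From now on, determinants, traces, Hessians, the distance $d$ and the Laplacian $\Delta=\tr\hess$ are taken with respect to $g$. We write $\sigma_N=\frac n2\log\frac N{2\pi}$.

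If $M$ is closed, put $K=M$. Otherwise, let $K$ be a compact $n$-dimensional submanifold with boundary in the interior of $M$. As in~\cite{ris,tb}, we consider only \emph{admissible} sequences $x^N$, whose likelihood $p(x^N|\theta)=\prod_ip(x_i|\theta)$ attains a positive maximum over $M$ at some $\hat\theta\in K$. For a prior $w$, that is, a Borel probability measure on $M$, let $m_w(x^N)=\int p(x^N|\theta)\,dw(\theta)$. Define
\[
\cR_N=\log\int p(x^N|\hat\theta)\,d\mu^N,\qquad
\cB_N(w)=\sup_{x^N}\log\frac{p(x^N|\hat\theta)}{m_w(x^N)},\qquad
\cB_N=\inf_w\cB_N(w),
\]
where the integral and the supremum are over admissible sequences. Then $\cB_N\geq\cR_N$. Jeffreys' prior is $w_J=dV_g/\vol(M)$.

We call a model \emph{positive} if $\cX$ is a compact metric space, $\mu$ is finite with full support, and $\ell_x(\theta)$ and its $\theta$-derivatives are finite and jointly continuous. This includes all models with nonzero probabilities on a finite alphabet. Models are positive in this section and the next.

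For a probability measure $Q$ on $\cX$, put
\[
f_Q=\int\ell_x\,dQ(x),\qquad I(Q,\theta)=-\hess_\theta f_Q,\qquad
\cV_\theta=\{Q: f_Q(\theta)=\max_Mf_Q\}.
\]
The functions $f_Q$ form a compact subset of $C^3(M)$. If $\hat Q$ is the empirical measure of $x^N$, then $p(x^N|\cdot)=\exp(Nf_{\hat Q})$. The set $\cV_\theta$ is convex and weakly compact; for finite alphabets it is the logarithmic Voronoi cell of~\cite{ah}. For $\theta\in K$ and $Q\in\cV_\theta$, the form $I(Q,\theta)$ is positive semidefinite, and we set
\[
\Lambda(\theta)=\max_{Q\in\cV_\theta}\sqrt{\det I(Q,\theta)}.
\]
The law $P_\theta$ lies in $\cV_\theta$ and has $I(P_\theta,\theta)=g$, so $\Lambda\geq1$. By identifiability and compactness, there is $c>0$ such that
\begin{equation}\label{eq:kl}
f_{P_\theta}(\theta)-f_{P_\theta}(\eta)=D_{KL}(P_\theta\|P_\eta)\geq c\,d(\theta,\eta)^2,
\qquad\theta\in K,\ \eta\in M.
\end{equation}

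The observed information can be singular, so we use Laplace's method in a one-sided form. Fix $\tau>0$. In normal coordinates $v$ at $\hat\theta$, on a ball whose radius does not depend on the data, $f_{\hat Q}\geq f_{\hat Q}(\hat\theta)-\frac12(I(\hat Q,\hat\theta)+\tau g)(v,v)$. Hence, for continuous $\varphi\geq0$ and uniformly over admissible sequences,
\begin{equation}\label{eq:lap}
\int_Mp(x^N|\eta)\varphi(\eta)\,dV_g(\eta)\geq
p(x^N|\hat\theta)\,e^{-\sigma_N}\,
\frac{\varphi(\hat\theta)-o(1)}{\sqrt{\det(I(\hat Q,\hat\theta)+\tau g)}}.
\end{equation}
For completeness, we first check Rissanen's formula in this setting.

\begin{lemma}\label{lem:ris}
For a positive model, $\cR_N=\sigma_N+\log\vol(K)+o(1)$.
\end{lemma}
\begin{proof}
Take $\varphi=1$ on $K$ with $\int_M\varphi\,dV_g\leq\vol(K)+\tau$. Integrating Eq.~\eqref{eq:lap} in $x^N$, the sequences with $|I(\hat Q,\hat\theta)-g|\leq\tau$ contribute at most $e^{\sigma_N}(\vol(K)+O(\tau)+o(1))$ to $e^{\cR_N}$. For any other sequence, let $\eta$ be the point nearest to $\hat\theta$ in a $1/N$-net of $K$ of size $O(N^n)$. For large $N$ we have $p(x^N|\hat\theta)\leq Cp(x^N|\eta)$ and $|I(\hat Q,\eta)-g|>\tau/2$. By Hoeffding's inequality under each $P_\eta$, these sequences make an exponentially small contribution.

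Conversely, $p(x^N|\hat\theta)$ is at least the average likelihood on the ball of radius $\tau/\sqrt N$ about $\hat\theta$. If $\omega_n$ is the volume of the Euclidean unit ball, this gives
\[
e^{\cR_N}\geq\frac{(1-o(1))N^{n/2}}{\omega_n\tau^n}
\int_KP^N_\eta\big(\hat\theta\in K,\ \sqrt N\,d(\hat\theta,\eta)\leq\tau\big)\,dV_g(\eta).
\]
Apply the asymptotic normality of the maximum likelihood estimator~\cite{vdv} and Fatou's lemma. Finally, let $\tau\to0$ in both bounds.
\end{proof}

The next two lemmas provide unfavorable data with a prescribed estimate.

\begin{lemma}\label{lem:sel}
The function $\Lambda$ is continuous on $K$. For each $\epsilon\in(0,1)$ there are $c>0$ and a weakly continuous choice $Q_\theta\in\cV_\theta$, $\theta\in K$, such that
\[
\sqrt{\det I(Q_\theta,\theta)}\geq(1-\epsilon)\Lambda(\theta),\qquad
h_\theta(\eta):=f_{Q_\theta}(\theta)-f_{Q_\theta}(\eta)\geq c\,d(\theta,\eta)^2 .
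\]
\end{lemma}
\begin{proof}
Upper semicontinuity follows from compactness. Fix $\theta_0\in K$, let $Q$ attain $\Lambda(\theta_0)$, and put $Q'=(1-t)Q+tP_{\theta_0}$ with $0<t<1$. By Eq.~\eqref{eq:kl}, $f_{Q'}$ has a unique nondegenerate maximum at $\theta_0$. Also $I(Q',\theta_0)\geq(1-t)I(Q,\theta_0)$. For small $a\in T_{\theta_0}M$,
\[
Q'_a(dx)=Q'(dx)+\big(d\ell_x(\theta_0)\,a\big)P_{\theta_0}(dx)
\]
is a probability measure. The equation $df_{Q'_a}(\theta)=0$ is affine in $a$, and its linear part at $\theta=\theta_0$ is $g$. It therefore has a continuous solution $a(\theta)$ near $\theta_0$, with $a(\theta_0)=0$. The function $f_{Q'_{a(\theta)}}$ is $C^2$-close to $f_{Q'}$, so its critical point $\theta$ is its global maximum. As $t$ is arbitrary, $\Lambda$ is lower semicontinuous.

This also gives local choices satisfying the determinant bound with $\epsilon/2$. Combine them with a partition of unity, using the convexity of $\cV_\theta$ and the concavity of $\det^{1/n}$. Mixing in a small fixed proportion of $P_\theta$ then gives the bound on $h_\theta$, by Eq.~\eqref{eq:kl}.
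\end{proof}

\begin{lemma}\label{lem:data}
There is a sequence $\epsilon_N\to0$ such that, for every $Q$ and $\theta\in K$, the empirical measure of some $x^N$ satisfies
\[
\|f_{\hat Q}-f_Q\|_{C^2}\leq\epsilon_N,\qquad
|df_{\hat Q}(\theta)-df_Q(\theta)|\leq\epsilon_N/\sqrt N .
\]
\end{lemma}
\begin{proof}
Take a finite $\delta$-net of $M$ and add $\theta$ to it. By Carath\'eodory's theorem, the $2$-jets of $f_Q$ at these points equal those of $f_{Q'}$ for a measure $Q'$ with at most $k(\delta)$ atoms, where $k(\delta)$ does not depend on $Q$ or $\theta$. The uniform $C^3$ bound gives $\|f_{Q'}-f_Q\|_{C^2}\leq C\delta$. Rounding the weights to multiples of $1/N$ with sum one changes $f_{Q'}$ by $O(k(\delta)/N)$ in $C^2$. Let $\delta\to0$ slowly enough that $k(\delta)=o(\sqrt N)$.
\end{proof}

\begin{theorem}\label{thm:bayes}
For a positive model,
\[
\cB_N=\sigma_N+\log\int_K\Lambda\,dV_g+o(1).
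\]
If $M$ is closed, the prior proportional to $\Lambda\,dV_g$ attains this value, whereas
\[
\cB_N(w_J)=\sigma_N+\log\vol(M)+\log\max_M\Lambda+o(1).
\]
\end{theorem}
\begin{proof}
We have $\det(I(\hat Q,\hat\theta)+\tau g)\leq\Lambda(\hat\theta)^2+C\tau$ for $\tau\leq 1$. The upper bounds follow from Eq.~\eqref{eq:lap} on letting $\tau\to0$. For $w_J$ take $\varphi=1$. For $\cB_N$ take a continuous extension $\varphi\geq0$ of $\Lambda$ whose integral outside $K$ is at most $\tau$.

For the lower bounds, fix $\epsilon$ and a compact set $K'$ in the interior of $K$, with $K'=M$ in the closed case. For $\theta\in K'$, apply Lemma~\ref{lem:data} to the measure $Q_\theta$ of Lemma~\ref{lem:sel}. Writing $d=d(\theta,\eta)$, the resulting sequence satisfies, for all $\eta\in M$,
\begin{equation}\label{eq:peak}
\log\frac{p(x^N|\eta)}{p(x^N|\theta)}
\leq-Nh_\theta(\eta)+\epsilon_N\sqrt N\,d+C\epsilon_NNd^2
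\leq\epsilon_N-(1-C'\epsilon_N)Nh_\theta(\eta).
\end{equation}
Its likelihood is thus maximized within $o(1)$ of $\theta$, and it is admissible for large $N$. So every prior $w$ satisfies
\begin{equation}\label{eq:test}
e^{-\cB_N(w)}\leq e^{\epsilon_N}\int_Me^{-(1-C'\epsilon_N)Nh_\theta(\eta)}\,dw(\eta),\qquad\theta\in K'.
\end{equation}
For $w_J$, choose $\theta$ maximizing $\Lambda$, apply Laplace's method and let $\epsilon\to0$.

For general $w$, multiply Eq.~\eqref{eq:test} by $\sqrt{\det I(Q_\theta,\theta)}$ and integrate in $\theta$. Uniformly in $\eta\in M$,
\[
\int_{K'}\sqrt{\det I(Q_\theta,\theta)}\;e^{-(1-C'\epsilon_N)Nh_\theta(\eta)}\,dV_g(\theta)\leq(1+o(1))e^{-\sigma_N}.
\]
Indeed, the region $d>N^{-2/5}$ is negligible because $h_\theta\geq cd^2$. On the rest, in normal coordinates $v$ at $\eta$, uniform continuity gives $I(Q_\theta,\theta)=I_0+o(1)$ for a constant form $I_0\geq cg$, and $h_\theta(\eta)=(\frac12+o(1))I_0(v,v)$. Extending the Gaussian integral to $\mathbb R^n$ proves the estimate. Consequently
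\[
\cB_N(w)\geq\sigma_N+\log\Big((1-\epsilon)\int_{K'}\Lambda\,dV_g\Big)-o(1)
\]
uniformly in $w$. Let $\epsilon\to0$ and let $K'$ exhaust the interior of $K$.
\end{proof}

\section{Minmax mixtures for positive statistical manifolds}\label{sec:minmax}

By Lemma~\ref{lem:ris} and Theorem~\ref{thm:bayes}, the \emph{loss} $\lim_N(\cB_N-\cR_N)$ exists and is the logarithm of the average of $\Lambda$ over $K$. Although $\Lambda$ is defined through a global maximization, the vanishing of the loss is a local condition.

Efron's exponential curvature at $\theta$ is the component of $x\mapsto\hess_\theta\ell_x$ orthogonal in $L^2(P_\theta)$ to the constants and the scores~\cite{efr,an}. We call its trace the \emph{mean curvature}. Explicitly,
\begin{equation}\label{eq:H}
H_\theta(x)=\Delta\ell_x(\theta)+n-d\ell_x(\theta)\,W_\theta,\qquad
W_\theta=E_\theta[\Delta\ell_X\,\nabla\ell_X].
\end{equation}

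\begin{theorem}\label{thm:min}
For a positive model and $\theta\in K$, we have $\Lambda(\theta)=1$ if and only if $H_\theta=0$. Hence $\cB_N-\cR_N\to0$ if and only if the mean curvature vanishes on $K$.
\end{theorem}
\begin{proof}
Suppose $H_\theta=0$ and let $Q\in\cV_\theta$. Integrating Eq.~\eqref{eq:H} against $Q$ and using $df_Q(\theta)=0$, we get $\tr I(Q,\theta)=n$. The inequality of arithmetic and geometric means gives $\det I(Q,\theta)\leq1$.

Suppose $H_\theta\neq0$. Then $E_\theta[H_\theta^2]>0$, by continuity and full support. For small $t>0$, $Q_t=(1-tH_\theta)P_\theta$ is a probability measure, and $f_{Q_t}=f_{P_\theta}-tb$ with $b(\eta)=E_\theta[H_\theta(X)\ell_X(\eta)]$. Orthogonality gives $db(\theta)=0$ and $\Delta b(\theta)=E_\theta[H_\theta^2]$. In particular $|b(\eta)-b(\theta)|\leq Cd(\theta,\eta)^2$, so Eq.~\eqref{eq:kl} shows that $Q_t\in\cV_\theta$ for small $t$. Moreover,
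\[
\det I(Q_t,\theta)=1+tE_\theta[H_\theta^2]+O(t^2)>1 .
\]
The last assertion follows because $\Lambda\geq1$ is continuous.
\end{proof}

\begin{corollary}\label{cor:closed}
For every positive model on a closed manifold, $\lim_N(\cB_N-\cR_N)>0$.
\end{corollary}
\begin{proof}
Fix $x$. At a minimum $\theta$ of $\ell_x$, Eq.~\eqref{eq:H} gives $H_\theta(x)\geq n$.
\end{proof}

When $n=1$, the mean curvature is the whole curvature, so the criterion selects the exponential families, in agreement with~\cite{tb}. In higher dimension it is weaker.

\begin{proposition}
For each $n\geq2$ there is a positive model on $n+2$ letters, parametrized by a closed ball in $\mathbb R^n$, which is not contained in an $n$-dimensional exponential family and has $\cB_N-\cR_N\to0$ for every choice of $K$.
\end{proposition}
\begin{proof}
Let the probabilities be proportional to $(e^{\theta^1},\dots,e^{\theta^n},e^{\psi(\theta)},1)$. Up to terms independent of $x$, we have $\partial_i\partial_j\ell_x=(\partial_i\partial_j\psi)1_{\{x=n+1\}}$. So the mean curvature vanishes if
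\[
\sum_{i,j}g^{ij}(\theta,\psi,d\psi)\,\partial_i\partial_j\psi=0 .
\]
The coefficients are analytic and $g^{nn}>0$. The Cauchy--Kovalevskaya theorem gives a solution near $0$ with $\psi=(\theta^1)^2$ and $\partial_n\psi=0$ on $\{\theta^n=0\}$. Its graph in the space of natural parameters is not affine.
\end{proof}

\begin{remark}
Consider the von Mises--Fisher model $p(x|\theta)\propto e^{\kappa\langle x,\theta\rangle}$ on the unit sphere $(S^n,g_0)$, with $\kappa>0$ fixed, and put $A=E_\theta\langle X,\theta\rangle$. Here $I(Q,\theta)=\kappa E_Q\langle X,\theta\rangle g_0$ and $g=\kappa Ag_0$, so the loss is $-\frac n2\log A$. Grouping $k$ observations into one multiplies $g$ by $k$ and leaves the loss unchanged. Letting $k\to\infty$ with $k\kappa A$ fixed makes the loss arbitrarily large for a fixed round metric.
\end{remark}

In the other direction, Corollary~\ref{cor:closed} cannot be strengthened by any invariant of $(M,g)$ when $n\geq2$.

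\begin{theorem}\label{thm:small}
Let $(M,g)$ be a closed connected Riemannian manifold with $n\geq2$, and let $\epsilon>0$. There is a positive model on a finite alphabet, with Fisher metric $g$, such that
\[
0<\lim_N(\cB_N-\cR_N)\leq\lim_N(\cB_N(w_J)-\cR_N)<\epsilon .
\]
\end{theorem}
The proof is given in Appendix~\ref{app:small}.

\section{Application to harmonic models}\label{sec:harm}

The proof of Corollary~\ref{cor:closed} uses a finite minimum of $\ell_x$. We now let $M$ be closed and allow probabilities to vanish. Guided by Eq.~\eqref{eq:H} with $W=0$, we call a model \emph{harmonic} if, for every $x$,
\[
\Delta\log p(x|\cdot)=-n\qquad\text{wherever }p(x|\cdot)>0,
\]
where $\Delta$ is the Laplacian of the model's own Fisher metric. Let $R$ be the scalar curvature, positive on round spheres of dimension at least two, and let $\bar R=\int R\,dw_J$. We need the following standard expansion.

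\begin{lemma}\label{lem:heat}
Let $k_t(\theta,\eta)$ be the kernel of $e^{t\Delta}$. Uniformly in $\theta$, as $t\to0$,
\[
-\int_Mk_t\log k_t\,dV_g(\eta)=\frac n2\log(4\pi et)-\frac t2R(\theta)+O(t^2).
\]
\end{lemma}
\begin{proof}
Use the Minakshisundaram--Pleijel expansion~\cite{cha}. If $C$ is large, then $k_t=O(t^3)$ outside the region $d^2\leq Ct\log(1/t)$. Inside it, in normal coordinates at $\theta$,
\[
k_t=\frac{e^{-|v|^2/4t}}{(4\pi t)^{n/2}}\Big(1+\frac{\ric(v,v)}{12}+\frac{tR}6+\cdots\Big),\qquad
dV_g=\Big(1-\frac{\ric(v,v)}6+\cdots\Big)dv .
\]
The dots stand for odd polynomials of size $O(|v|^3+t|v|)$ and errors $O(|v|^4+t^2)$. Up to $O(t^2)$, the means of $|v|^2/4t$ and $\ric(v,v)$ under $k_t\,dV_g$ are $n/2-tR/6$ and $2tR$. Substitute these into the mean of $-\log k_t$.
\end{proof}

The next proof uses the variational bound on a mixture, as in~\cite{kn}, with the heat kernel in place of a Gaussian.

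\begin{theorem}\label{thm:upper}
For every harmonic model on a closed manifold and every admissible sequence,
\begin{equation}\label{eq:pointwise}
\log\frac{p(x^N|\hat\theta)}{m_{w_J}(x^N)}\leq\sigma_N+\log\vol(M)+\frac{R(\hat\theta)}{4N}+\frac C{N^2},
\end{equation}
where $C$ depends only on $(M,g)$. For the prior proportional to $e^{R/4N}dV_g$, the same bound holds with $\bar R$ in place of $R(\hat\theta)$. If the alphabet is countable, then $\cB_N(w_J)-\cR_N\to0$.
\end{theorem}
\begin{proof}
Let $P=p(x^N|\cdot)$ and $\tau>0$. Where $P>0$, the function $\log(P+\tau)$ is a convex function of $\log P$ with slope in $(0,1)$. At a zero of $P$ it has a minimum. Hence $\Delta\log(P+\tau)\geq-nN$ on $M$, and
\[
\int_Mk_t(\hat\theta,\cdot)\log(P+\tau)\,dV_g\geq\log P(\hat\theta)-nNt .
\]
For a prior $w=\varphi\,dV_g$ with smooth $\varphi>0$, apply Jensen's inequality to $(P+\tau)\varphi/k_t$ and let $\tau\to0$. This gives
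\[
\log\frac{P(\hat\theta)}{m_w(x^N)}\leq nNt+\int_Mk_t(\hat\theta,\cdot)\log\frac{k_t(\hat\theta,\cdot)}{\varphi}\,dV_g .
\]
Both bounds follow by taking $t=1/2N$, using Lemma~\ref{lem:heat} and $e^{t\Delta}R=R+O(t)$.

Now let $\cX=\{1,2,\dots\}$. For large $j$, the map $\theta\mapsto(p(x|\theta))_{x\leq j}$ is an immersion, because $g$ is positive definite and $M$ is compact. It thus separates nearby points, and after increasing $j$ it separates all points, by identifiability and compactness. Merge the letters above $j$ into one, and with probability $\tau$ replace the result by a uniform letter. We obtain a positive model whose Fisher metric is at least
\[
(1-\tau)^2\sum_{x\leq j}\frac{dp(x|\cdot)\otimes dp(x|\cdot)}{p(x|\cdot)+\tau}.
\]
This tensor increases to $g$ as $\tau\to0$ and $j\to\infty$. Passing the data through a channel cannot increase $\sum_{x^N}\max_\theta p(x^N|\theta)$. Lemma~\ref{lem:ris} therefore gives $\cR_N\geq\sigma_N+\log\vol(M)-o(1)$, and the last claim follows from Eq.~\eqref{eq:pointwise}.
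\end{proof}

The harmonic equation restricts every likelihood function of the model. Nevertheless, from dimension three on, it places no restriction on the metric.

\begin{theorem}\label{thm:real}
Every closed connected Riemannian manifold $(M,g)$ with $n\geq3$ carries a harmonic model on a countable alphabet with Fisher metric $g$. The model can be chosen so that, for every $N$, every prior $w$ and every smooth $f$ with $\Delta f\leq n$ and $\min f=0$,
\begin{equation}\label{eq:rich}
e^{-\cB_N(w)}\leq\int_Me^{-Nf}\,dw .
\end{equation}
\end{theorem}
The proof is given in Appendix~\ref{app:real}. For these models, Theorem~\ref{thm:upper} is sharp.

\begin{theorem}\label{thm:sharp}
For the model of Theorem~\ref{thm:real}, Jeffreys' mixture is asymptotically minmax, and
\begin{align*}
\cB_N&=\sigma_N+\log\vol(M)+\frac{\bar R}{4N}+O(N^{-2}),\\
\cB_N(w_J)&=\sigma_N+\log\vol(M)+\frac{\max_MR}{4N}+O(N^{-2}).
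\end{align*}
\end{theorem}
\begin{proof}
Only the lower bounds remain. In normal coordinates at $\theta$,
\[
\Delta\tfrac12|v|^2=n-\tfrac13\ric(v,v)+b_3(v)+O(|v|^4)
\]
with $b_3$ a cubic form. The Euclidean Laplacian $\Delta_0$ has an orthogonally equivariant right inverse on homogeneous polynomials. So there are forms $q_4,q_5$ of degrees four and five, smooth in $\theta$, with $\Delta_0q_4=\frac13\ric(v,v)$ and $\Delta_0q_5=-b_3$. For $C$ large and then $r_0$ small, the function
\[
\tilde f_\theta=\tfrac12|v|^2+q_4(v)+q_5(v)-C|v|^6
\]
satisfies $\Delta\tilde f_\theta\leq n$ and $\tilde f_\theta\geq|v|^2/4$ on $|v|\leq r_0$. Let $\chi$ be smooth, concave and nondecreasing, equal to the identity near $0$ and constant beyond $r_0^2/8$. Then $f_\theta=\chi(\tilde f_\theta)$, extended by a constant, satisfies $\Delta f_\theta\leq n$ on $M$ and $\min f_\theta=0$.

The mean of $q_4$ under a standard Gaussian is $\frac18\Delta_0^2q_4=R/12$, and that of $\frac16\ric(v,v)$ is $R/6$. Odd terms integrate to zero, so Laplace's method gives
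\begin{equation}\label{eq:two}
\int_Me^{-Nf_\theta(\eta)}\,dV_g(\eta)=e^{-\sigma_N}\Big(1-\frac{R(\theta)}{6N}-\frac{R(\theta)}{12N}+O(N^{-2})\Big).
\end{equation}
With Eq.~\eqref{eq:rich}, this proves the bound for $w_J$.

As a function of $\theta=\exp_\eta v$, the quantity $f_\theta(\eta)$ is $\frac12|v|^2$, plus the form $q_4$ attached to $\eta$, plus a quintic form, plus $O(|v|^6)$. The same calculation therefore gives, uniformly in $\eta$,
\[
\int_Me^{R(\theta)/4N}e^{-Nf_\theta(\eta)}\,dV_g(\theta)=e^{-\sigma_N}(1+O(N^{-2})).
\]
Apply Eq.~\eqref{eq:rich} to $f_\theta$, multiply by $e^{R(\theta)/4N}$ and integrate in $\theta$. Uniformly in $w$, we obtain
$\cB_N(w)\geq\sigma_N+\log\int e^{R/4N}dV_g-O(N^{-2})$.
\end{proof}

The restriction $n\geq3$ in Theorem~\ref{thm:real} is necessary.

\begin{proposition}
There is no harmonic model on a circle. If a closed surface carries a harmonic model, its Fisher area is a multiple of $2\pi$.
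\end{proposition}
\begin{proof}
Take $u=p(x|\cdot)\not\equiv0$. It has a zero, since otherwise $\Delta\log u\geq0$ at a minimum. On a circle, $\log u$ is a quadratic function of arclength on each component of $\{u>0\}$, so $u$ cannot reach zero.

On a surface, $\Delta\log(u+\tau)\geq-2$ as above. Letting $\tau\downarrow0$, we see that $\log u$ is locally a subharmonic function plus a smooth one. So $\nu=\Delta\log u+2\,dV_g$ is a positive measure of mass $2\vol(M)$ supported on $\{u=0\}$; see~\cite{ran}. In an isothermal coordinate $z$ centered at a zero, $u\leq C|z|^2$, and hence $\nu$ has an atom of mass at least $4\pi$ there. The zeros are thus finite in number. Near a zero with atom $2\pi b$, we have $u=|z|^be^h$ with $h$ smooth. Smoothness of $u$ makes $b$ an even integer, and so $2\vol(M)\in4\pi\mathbb Z$.
\end{proof}

\begin{remark}
On $(S^2,g_0)$, the density $p(x|\theta)=(1+\langle x,\theta\rangle)/4\pi$ is harmonic, with $g=g_0/2$, area $2\pi$ and $R=4$. Through the Hopf map, its likelihood is $|s|^2$ for a homogeneous polynomial $s$ of degree $N$ on $\mathbb C^2$. The classical reproducing kernel bound says that the maximum of $|s|^2$ on the unit sphere is at most $N+1$ times its mean, with equality for powers of a linear form. Thus $\cB_N(w_J)=\log(N+1)$, which matches Eq.~\eqref{eq:pointwise}. This value is attained by constant sequences, which have $I=g$; for them the expression in~\cite[Theorem~2]{mmc} would read $\log N-2/(3N)$. Scalar curvature enters the expansion of the Bergman kernel in the same way~\cite{lu}, and Theorem~\ref{thm:upper} can be viewed as a Riemannian counterpart of the resulting bound on holomorphic sections.
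\end{remark}

\section{Conclusions and outlook}\label{sec:conc}
For positive models, we found the constant term in the worst-case regret of the best mixture and showed that it is minmax exactly when the mean curvature vanishes. On a closed manifold there is always a loss, but for $n\geq2$ its infimum over positive models with a given Fisher metric is zero. For $n\geq3$, smooth models with zeros remove the loss, and their best mixtures have the correction $\bar R/4N$.

For these last models we determined $\cR_N$ itself only up to $o(1)$, and the rate at which $\cB_N-\cR_N$ tends to zero remains open. We also do not know which surfaces with area in $2\pi\mathbb Z$ carry harmonic models.

\appendices
\section{Proof of Theorem~\ref{thm:small}}\label{app:small}

Write $|M|=\vol(M)$. Let $G(\theta,y)$ be the symmetric Green function, with $-\Delta G(\cdot,y)=\delta_y-1/|M|$ and mean zero in each variable. Let $G_0$ be the Euclidean fundamental solution: $G_0(r)=r^{2-n}/((n-2)|S^{n-1}|)$ for $n\geq3$, and $-\frac1{2\pi}\log r$ for $n=2$. Differentials act on $\theta$. We recall two known results.

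First, $G$ is the kernel of a classical pseudodifferential operator with principal symbol $|\xi|^{-2}$~\cite[Ch.~7]{tay}. It is therefore smooth off the diagonal and, uniformly as $r=d(\theta,y)\to0$,
\begin{equation}\label{eq:G1}
G=(1+o(1))G_0(r),\qquad dG=G_0'(r)\,dr+o(r^{1-n}).
\end{equation}
In a chart, for small $z$,
\begin{equation}\label{eq:G2}
\big|\partial_\theta^\alpha\partial_z^\beta[G(\theta,\theta+z)]\big|\leq C_{\alpha\beta}|z|^{2-n-|\beta|},
\end{equation}
where the power is replaced by $\log(1/|z|)$ if $n=2$ and $\beta=0$.

Second, by Nash's theorem and its perturbation form~\cite{nash,gun}, $(M,g)$ has a free isometric embedding $F_0$ into some $\mathbb R^m$, and every smooth metric sufficiently $C^3$-close to $g$ is induced by a smooth embedding $F$ with $\|F-F_0\|_{C^2}\leq1$.

\begin{proof}[Proof of Theorem~\ref{thm:small}]
For $0<c\leq1$, put
\[
Z_c=\frac1{|M|}\int_Me^{-cG}\,dV_g(y),\qquad
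\gamma_c=c\int_Me^{-cG}\,dG\otimes dG\,dV_g(y).
\]
We claim that, as $c\to0$,
\begin{equation}\label{eq:conv}
(Z_c-1)/c\to0,\qquad\gamma_c\to g/n\qquad\text{in }C^\infty.
\end{equation}
The first limit holds pointwise by dominated convergence, since $G$ has mean zero. For the second, the region $r\geq r_0$ contributes $O(c)$. On $r<r_0$, use polar coordinates, Eq.~\eqref{eq:G1}, the identity $|S^{n-1}|r^{n-1}|G_0'|=1$ and
\[
c\int_0^{r_0}e^{-\lambda cG_0}|G_0'|\,dr=\lambda^{-1}e^{-\lambda cG_0(r_0)},\qquad\lambda>0 .
\]
The angular mean of $dr\otimes dr$ is $g/n$. Letting $c\to0$, and then $r_0\to0$ so that $\lambda$ may be taken close to $1$ on either side, gives the pointwise limit.

Next, differentiate $j$ times in $\theta$ at fixed $z=y-\theta$. By Eq.~\eqref{eq:G2}, near the diagonal the derivatives of $(e^{-cG}-1)/c$ are $O(G_0)$, and those of the integrand of $\gamma_c$ are
\[
O\big(c\,(1+cG_0)^je^{-cG_0/2}\,r^{2-2n}\big).
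\]
Both have integrals bounded uniformly in $c$; for the second, substitute $t=cG_0$. The two families are thus bounded in every $C^j$, and Eq.~\eqref{eq:conv} follows.

Fix a small $\delta>0$ and put $c=(1-\delta)n|M|/k$, with $k$ a large integer. Let $\chi$ be smooth and concave, with $\chi(t)=t$ for $t\leq0$ and $\chi$ constant for $t\geq1$. The kernel $G_T=T+\chi(G-T)$ is smooth and satisfies $\Delta G_T\leq1/|M|$. Define $Z$ and $\gamma$ like $Z_c$ and $\gamma_c$, with $G_T$ in place of $G$ and a Riemann sum in place of the integral. For fixed $c$, they can be made arbitrarily $C^3$-close to $Z_c$ and $\gamma_c$. Indeed, first let $T\to\infty$, using Eq.~\eqref{eq:G2} and dominated convergence, and then refine the sum.

Give each node $y$ of the sum a probability proportional to its weight times $e^{-cG_T(\theta,y)}$, and observe $k$ independent nodes. This family has Fisher information
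\[
g_1=\frac{kc}{|M|Z}\,\gamma-k\,d\log Z\otimes d\log Z,
\]
and its log-likelihoods have Laplacian at least $-(1-\delta)n-k\Delta\log Z$. By Eq.~\eqref{eq:conv}, we can arrange that this is at least $-n$ and that $(g-g_1)/\delta$ is as $C^3$-close to $g$ as we wish. Let $F$ be an embedding inducing $(g-g_1)/\delta$, with $\|F-F_0\|_{C^2}\leq1$.

Append $m$ independent bits with probabilities $\frac12(1\pm\sin(\sqrt\delta F_i))$. They add $\delta\sum_idF_i\otimes dF_i=g-g_1$ to the Fisher information. For small $\delta$, the resulting model is positive and identifiable, has Fisher metric $g$, and satisfies $\Delta\ell_x\geq-n-C\sqrt\delta$, with $C$ independent of $\delta$. The inequality of arithmetic and geometric means gives $\Lambda\leq(1+C\sqrt\delta/n)^{n/2}$. Apply Lemma~\ref{lem:ris}, Theorem~\ref{thm:bayes} and Corollary~\ref{cor:closed}.
\end{proof}

\section{Proof of Theorem~\ref{thm:real}}\label{app:real}

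Let $n\geq3$. For a measure $\nu$, put $U^\nu=\int G(\cdot,y)\,d\nu(y)$. Let $\mathcal U$ be the set of positive multiples of the functions $e^{-U^\nu}$, where $\nu$ is a finitely supported positive measure of mass $n|M|$. By Eqs.~\eqref{eq:G1} and~\eqref{eq:G2}, $e^{-cG}$ is smooth on $M\times M$ for every $c>0$. So each $u\in\mathcal U$ has a smooth square root, vanishes exactly on the support of $\nu$, and satisfies $\Delta\log u=-n$ elsewhere. Put
\[
\Gamma(u)=\frac{du\otimes du}u=4\,d\sqrt u\otimes d\sqrt u,\qquad J(u)=(u,\Gamma(u)).
\]
We must write $(1,g)$ as a countable sum of pairs $J(u)$. All these pairs lie in the linear space
\[
\mathcal E=\{(a,\gamma): a\in C^\infty(M),\ \gamma\text{ a smooth symmetric 2-tensor},\ \tr\gamma=\Delta a+na\},
\]
which we equip with the norm $\|a\|_\infty+\|\gamma\|_\infty$. Let $\mathcal C\subset\mathcal E$ be the convex cone of finite sums of pairs $J(u)$, $u\in\mathcal U$.

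We will use many zeros of small mass. They add a finite amount of Fisher information while barely affecting the probabilities at most points, much like the small holes of Cioranescu and Murat~\cite{cm}. Placing the zeros in pairs lets us adjust the direction of this information. For a unit vector $e\in\mathbb R^n$, set
\[
\Phi_{s,e}(z)=\tfrac12G_0(|z-se|)+\tfrac12G_0(|z+se|),\qquad
A_{s,e}=\int_{\mathbb R^n}\exp(-\Phi_{s,e})\,d\Phi_{s,e}\otimes d\Phi_{s,e}\,dz .
\]

\begin{lemma}\label{lem:pair}
There are $s>0$ and $\alpha\neq0$ such that $A_{s,e}=\frac1n\mathrm{Id}+\alpha(e\otimes e-\frac1n\mathrm{Id})$ for all $e$.
\end{lemma}
\begin{proof}
The trace of $A_{s,e}$ is $\int\Delta_0\exp(-\Phi_{s,e})\,dz=1$, by the flux at infinity. By symmetry, $A_{s,e}$ has the stated form for some $\alpha=\alpha(s)$, with $\alpha(0)=0$. It suffices to show that the even function $a(s)=A_{s,e_1}(e_1,e_1)$ is not constant.

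Its integrand is smooth in $(s,z)$ and, with its $s$-derivatives, is $O(|z|^{2-2n})$ at infinity. At $s=0$ we have $\partial_s\Phi=0$ and $\partial_s^2\Phi=\psi:=\partial_1^2G_0$. Differentiating twice and integrating by parts,
\[
a''(0)=\int e^{-G_0}\big(2\,\partial_1G_0\,\partial_1\psi-\psi(\partial_1G_0)^2\big)\,dz
=\int e^{-G_0}\big(\psi(\partial_1G_0)^2-2\psi^2\big)\,dz .
\]
Write $r=|z|$, $m=-G_0'(r)$ and $Y=nz_1^2/r^2-1$. Then $\psi=mY/r$ and $(\partial_1G_0)^2=m^2(Y+1)/n$. The function $Y$ has angular mean zero, $mr^{n-1}$ is constant, and
\[
\int_0^\infty e^{-G_0}\frac{m^2}{nr}\,dr=\int_0^\infty(e^{-G_0})'\frac m{nr}\,dr=\int_0^\infty e^{-G_0}\frac m{r^2}\,dr .
\]
Hence $\int e^{-G_0}\psi(\partial_1G_0)^2\,dz=\int e^{-G_0}\psi^2\,dz$, and $a''(0)=-\int e^{-G_0}\psi^2\,dz<0$.
\end{proof}

\begin{lemma}\label{lem:dense}
The closure of $\mathcal C$ in $\mathcal E$ contains a neighborhood of $(1,g)$.
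\end{lemma}
\begin{proof}
Let $(a,\gamma)\in\mathcal E$ be close to $(1,g)$. Then $\Delta a$ is uniformly small, and so is $da$, by Green's representation. Therefore
\[
\gamma_0=\gamma/a-d\log a\otimes d\log a
\]
is close to $g$. Its trace $\rho=n+\Delta\log a$ is positive and has integral $n|M|$, and $a$ is a constant multiple of $e^{-U}$, where $U=U^{\rho\,dV_g}$. With $s,\alpha$ from Lemma~\ref{lem:pair}, define the small trace-free tensor
\[
\beta=\frac{n(n+2)}{2\alpha}\Big(\frac{\gamma_0}\rho-\frac gn\Big).
\]
Draw $y$ with density $\rho/(n|M|)$, and then a unit vector $e\in T_yM$ with density $1+\beta(e,e)>0$ relative to the uniform law. Since $E[e\otimes e\,|\,y]=g/n+2\beta/(n(n+2))$, we have
\begin{equation}\label{eq:steer}
\rho(y)\,E[A_{s,e}\,|\,y]=\gamma_0(y).
\end{equation}
For a large integer $k$, put
\[
c=\frac{n|M|}k,\quad\varepsilon=c^{1/(n-2)},\quad y_\pm=\exp_y(\pm\varepsilon se),\quad
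\phi=\frac c2\big(G(\cdot,y_+)+G(\cdot,y_-)\big),\quad Z=E[e^{-\phi}].
\]
We claim that, uniformly on $M$ as $k\to\infty$,
\begin{equation}\label{eq:three}
k(Z-1)\to-U,\qquad k\,dZ\to-dU,\qquad kE[e^{-\phi}d\phi\otimes d\phi]\to\gamma_0 .
\end{equation}

The geodesic flow preserves Liouville measure, so the densities of $y_\pm$ converge uniformly to that of $y$. Hence $kE[\phi]\to U$ and $kE[d\phi]\to dU$ uniformly. Fix $1<q<n/(n-1)$. By Eq.~\eqref{eq:G1}, $k\phi$ and $k\,d\phi$ have uniformly bounded $q$th moments. Since $\phi\geq-1$ for large $k$, we have $|e^{-\phi}-1+\phi|\leq C|\phi|^q$, which gives the first limit. The variable $e^{-\phi}-1$ is bounded and tends to zero in mean, uniformly in $\theta$. H\"older's inequality then gives $kE[(e^{-\phi}-1)d\phi]\to0$, and the second limit follows.

For the third, substitute $y=\exp_\theta(\varepsilon z)$ inside the cut locus. The Jacobian is $\varepsilon^n$ times a bounded factor tending to $1$ for fixed $z$, and $k\varepsilon^n/(n|M|)=\varepsilon^2$. By Eq.~\eqref{eq:G1},
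\[
\varepsilon^2e^{-\phi}d\phi\otimes d\phi\ \to\ \big(\exp(-\Phi_{s,e})\,d\Phi_{s,e}\otimes d\Phi_{s,e}\big)(z),\qquad z\neq\pm se,
\]
where tangent spaces are identified by parallel transport. If $\varepsilon t$ is the distance from $\theta$ to $\{y_+,y_-\}$, then $\phi\geq t^{2-n}/C-C$ and $\varepsilon|d\phi|\leq Ct^{1-n}$. As $t\geq|z|-s$, the left side is bounded by $C(1+|z|)^{2-2n}$, which is integrable for $n\geq3$. Dominated convergence and Eq.~\eqref{eq:steer} give the limit. The argument applies along any convergent sequence of points $\theta$, so the convergence is uniform.

Let $\phi_1,\dots,\phi_k$ be independent copies of $\phi$, and put $u=\exp(-\sum_i\phi_i)\in\mathcal U$. Then
\[
E[u]=Z^k,\qquad
E[\Gamma(u)]=kZ^{k-1}E[e^{-\phi}d\phi\otimes d\phi]+k(k-1)Z^{k-2}\,dZ\otimes dZ .
\]
By Eq.~\eqref{eq:three}, $E[J(u)]$ converges uniformly to $(e^{-U},e^{-U}(\gamma_0+dU\otimes dU))$, a positive multiple of $(a,\gamma)$. For fixed $k$, $J(u)$ depends continuously on the pairs $(y_i,e_i)$, which range over a compact set. So $E[J(u)]$ is a uniform limit of elements of $\mathcal C$.
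\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:real}]
Fix a countable dense subset of $M$. Let $\nu_1,\nu_2,\dots$ list the empirical measures of its finite tuples, scaled to mass $n|M|$, and put $\tilde u_j=e^{-U^{\nu_j}}$.

Let $\xi_0=(1,g)$. By Lemma~\ref{lem:dense}, there is $\delta>0$ such that the open set
\[
\mathcal O=\bigcup_{t>0}\{\xi\in\mathcal E:\|\xi-t\xi_0\|<t\delta\}
\]
lies in the closure of $\mathcal C$. Given $\xi_{j-1}\in\mathcal O$, choose $0<t<1/j$ so that $\xi'=\xi_{j-1}-J(t\tilde u_j)-t\xi_0\in\mathcal O$. Choose $\zeta\in\mathcal C$ with $\|\xi'-\zeta\|<t\delta$, and set
\[
\xi_j=\xi_{j-1}-J(t\tilde u_j)-\zeta=t\xi_0+(\xi'-\zeta).
\]
Then $\xi_j\in\mathcal O$ and $\|\xi_j\|=O(1/j)$. All subtracted terms are nonnegative, so listing them gives a sequence $u_x\in\mathcal U$ with
\[
\sum_xu_x=1,\qquad\sum_x\Gamma(u_x)=g
\]
uniformly on $M$. The sequence contains a multiple of each $\tilde u_j$. Put $p(x|\theta)=u_x(\theta)$. Since $\Gamma(u_x)$ vanishes where $u_x$ does, the Fisher metric is $g$. If $\theta\neq\eta$, a function $\tilde u_j$ whose only zero is close enough to $\theta$ takes different values at $\theta$ and $\eta$. The family is thus identifiable, and it is a harmonic model.

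Finally, let $f$ be smooth with $\Delta f\leq n$ and $\min f=0$. The measure $\nu=(n-\Delta f)dV_g$ is positive with mass $n|M|$, and $f=U^\nu-\min U^\nu$. Choose measures from our list converging weakly to $\nu$, and call their potentials $U_i$. Since $G$ is lower semicontinuous and bounded below, $U_i\geq-C$ and $\liminf U_i\geq U^\nu$ at every point. Also $U_i\to U^\nu$ as distributions, so $\limsup_i\min U_i\leq\min U^\nu$. Repeating the letter associated with $U_i$ exactly $N$ times gives
\[
e^{-\cB_N(w)}\leq\int_Me^{-N(U_i-\min U_i)}\,dw .
\]
The integrands are at most $1$, and their upper limit is at most $e^{-Nf}$. The reverse Fatou lemma yields Eq.~\eqref{eq:rich}.
\end{proof}

\end{document}
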